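\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\CQ}{\textsc{CarryQuant}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{CarryQuant: Bit-Linear Vector Quantization\\ with Optimal Distortion Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector quantizer is \emph{bit-linear} if its reconstruction is an affine function of the stored bits. Inner products and weighted sums can then be computed on the compressed data, with no decoding and no lookup tables. Sign sketches and integer formats have this property, whereas the codes known to approach Shannon's bound have nonlinear decoders. We determine what the property costs. As the bit-width $b$ grows, and in every dimension $d\ge\poly(b)$, the optimal worst-case mean-squared error of a bit-linear quantizer on unit vectors is
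\[
\Big(1+\frac{1+o(1)}{6b^3}\Big)\,4^{-b}.
\]
The optimal error of unbiased inner product estimation is the same quantity divided by $d$. The upper bound comes from \CQ, a data-oblivious scheme whose mean-squared-error version encodes in time $O(d\log d)+d\cdot\poly(b)$. Its ratio to Shannon's bound tends to $1$. For comparison, the ratio tends to about $2.72$ for TurboQuant and to infinity for uniform integer grids. The lower bound holds for every dictionary and every encoder. It also implies that no bit-linear quantizer attains Shannon's bound at any fixed bit-width.
\end{abstract}

\section{Introduction}

Quantized vectors are usually written once and read many times. A key in a KV cache is compared with every later query, and a vector in a search index is scored by every search that reaches it. A quantizer is therefore judged both by its distortion and by how easily one can compute with its output.

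The distortion of $b$ bits per coordinate is governed by Shannon's bound, which is essentially $4^{-b}$ for unit vectors in high dimension. TurboQuant~\cite{turbo}, like EDEN~\cite{eden} before it, rotates the input and rounds each coordinate with a scalar codebook. At large $b$ this loses a factor $\sqrt3\pi/2\approx2.72$. Lattice codes and sparse regression codes remove that factor, but their bits must pass through a decoder or through large tables before they can be used.

The most convenient format is one in which the reconstruction is $\tilde x=a_0+A\sigma$, where $\sigma$ is the stored bit string and $A$ is shared by all vectors. After computing $A^\top y$ once, a query $y$ scores each stored vector by one dot product with its raw bits. Likewise, a convex combination $\sum_tp_t\tilde x_t$, such as the output of an attention head, equals $a_0+A\sum_tp_t\sigma_t$ and needs one multiplication by $A$. The usual example, a uniform grid after a rotation, loses a factor $\Theta(b)$ against Shannon's bound~\cite{hui}.

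We show that this format is compatible with Shannon's bound to leading order, even with an efficient encoder. We also find the first-order term of the remaining loss, including its constant.

\subsection{Problem Definition}

\begin{definition}[bit-linear quantizer]
A bit-linear quantizer of bit-width $b$ on $\R^d$ consists of an arbitrary encoder $x\mapsto\sigma\in\{\pm1\}^N$ with $N\le bd$, and a decoder $\tilde x=a_0+A\sigma$ with $A\in\R^{d\times N}$. The pair $(a_0,A)$ may be random, but it is independent of $x$ and known to the encoder. The encoder may also use private coins.
\end{definition}

Following~\cite{turbo}, we measure distortion on worst-case unit vectors:
\[
D_{\tt mse}:=\sup_{\norm x=1}\E\norm{x-\tilde x}^2,\qquad
D_{\tt prod}:=\sup_{\norm x=\norm y=1}\E\,\ip{y}{x-\tilde x}^2 .
\]
The quantizer is \emph{unbiased} if $\E\tilde x=x$ for every unit vector $x$. The bit-width need not be an integer.

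Practical formats often store a few extra numbers, such as scale factors. To cover them, our lower bound allows an additional \emph{header}, on which $(a_0,A)$ may depend arbitrarily. Our constructions use no header.

\subsection{Related Work}

\paragraph{Rotation-Based Quantizers.}
EDEN~\cite{eden}, RaBitQ~\cite{rabitq,erabitq} and TurboQuant~\cite{turbo} combine a random rotation with coordinatewise codebooks. DASHQuant~\cite{dash} obtains the constant $\sqrt3\pi/2+o(1)$ as $b\to\infty$ with a single randomized Hadamard transform. See~\cite{lmw,blocksphere} for further developments. TurboQuant's MSE codebook is bit-linear for $b\le2$ and is read from a table in general.

\paragraph{Linear Reconstruction.}
QJL~\cite{qjl} and RaBitQ are bit-linear up to a stored scale. So are quantized Kashin representations~\cite{lv} and noise-shaping quantizers~\cite{cg}. At large $b$, the guarantees in this literature lose a constant factor in the number of bits or a growing factor in distortion. Shevchenko et al.~\cite{auto} study linear decoders when the encoder is also a single layer. Linear \emph{encoders} over $\mathbb F_2$ are the subject of the Ancheta--Massey problem~\cite{wu}. We know of no earlier bit-linear quantizer with distortion $(1+o(1))4^{-b}$. Nor do we know of an earlier lower bound that separates this class from Shannon's bound as $d\to\infty$.

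\paragraph{Codes Approaching Shannon's Bound.}
Polar codes~\cite{ku,hy} and polar lattices~\cite{lsl} approach rate-distortion bounds efficiently, using modular arithmetic and nonlinear shaping in the decoder. Sparse regression codes~\cite{vst,rv} do so by adding entries of tables whose size grows, as in additive quantization~\cite{aq}. A bit-linear quantizer is an additive quantizer whose tables have just two entries.

\paragraph{Borrowed Tools.}
Prescribing the high-entropy bits of a polar transform is the method of~\cite{ku,hy}. Our fine quantizer is a polar lattice~\cite{lsl}, and passing information between consecutive blocks is known as chaining~\cite{mhu}. Sums of bits were used to imitate Gaussian signals in~\cite{dru}, and Hermite expansions were used to measure such approximations in~\cite{wv}. Our amplification step combines redundant directions, as in~\cite{lv}, with resampling in the style of~\cite{mt}. The random-order chain rule in Lemma~\ref{lem:grad} is the one behind the area theorem of coding theory~\cite{mmu}.

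\subsection{Overview of Techniques and Contributions}

Write $D_\star(b)$ for any quantity of the form $\big(1+\frac{1+o(1)}{6b^3}\big)4^{-b}$ as $b\to\infty$.

\paragraph{MSE Optimized \CQ.}
Most stored bits do two jobs. In its own block of coordinates, a bit adds or subtracts a vector from a family of mutually unbiased bases. The sum of these vectors is almost Gaussian and supplies the leading digits of the input. In the next block, the bit enters parity checks that supply the remaining digits of a good lattice quantizer.

A linear decoder cannot reduce modulo $2$, so it adds up each parity check over the integers. This produces carries. We schedule the checks so that each carry is known before the digit it disturbs is chosen. The carries that survive are absorbed by the leading digits. Theorem~\ref{thm:mse} gives:
\begin{itemize}
\item $D_{\tt mse}\le D_\star(b)$ for all $d\ge\poly(b)$.
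\item Encoding, and multiplication by $A$ or $A^\top$, take $O(d\log d)+d\cdot\poly(b)$ operations.
\end{itemize}

\paragraph{Inner Product \CQ.}
With one dense random rotation, Theorem~\ref{thm:prod} gives an exactly unbiased bit-linear quantizer with $D_{\tt prod}\le D_\star(b)/d$.

\paragraph{Lower Bound.}
Near Shannon's bound, the bits must be almost uniform and $A\sigma$ must be almost Gaussian. These demands conflict, because a sum of independent signs has a nonzero fourth cumulant. A quartic test function converts the cumulant into a sharp entropy loss. Theorem~\ref{thm:lower} and Corollary~\ref{cor:all} give:
\begin{itemize}
\item $D_{\tt mse}\ge D_\star(b)$ and $D_{\tt prod}\ge D_\star(b)/d$ for every bit-linear quantizer with $d\ge b^{40}$.
\item For every fixed $b>0$, the ratio $D_{\tt mse}/4^{-b}$ stays bounded away from $1$ as $d\to\infty$.
\end{itemize}

\paragraph{Scope.}
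The matching bounds are asymptotic in $b$. The polynomials in the construction have very large degree, and we make no practical claim at $2$ to $4$ bits. The exact optimum at a fixed $b$ remains open.

\section{Preliminaries}

The letters $C,c$ denote positive absolute constants, and $o(1)$ refers to $b\to\infty$, uniformly in $d$. We write bits as $\pm1$ or as $0,1$, since the two conventions differ by an affine map. Entropy $H$ is measured in bits. For matrices, $\norm\cdot$ is the operator norm, $\norm\cdot_F$ is the Frobenius norm, and $\circ$ is the entrywise product. Tensors carry the Euclidean norm. Running times count operations on real numbers and exclude data-independent preprocessing.

\subsection{Polar Codes with Prescribed Parities}

For $n=2^k$ let $P_n=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes k}$. This matrix is invertible over $\Z$ and is its own inverse modulo $2$.

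Let $(Y,S_1,\dots,S_N)$ be a random vector in which the $S_j$ are bits. Take $n$ independent copies, and let $U_j\in\{0,1\}^n$ be $P_n$ times the vector of copies of $S_j$, modulo $2$. Given $Y^n$ and sets $F_j\subseteq[n]$ of \emph{free positions}, the \emph{polar sampler} generates the bits of $U_1,\dots,U_N$ in order. At a free position it accepts a bit supplied from outside. Elsewhere it samples from the true conditional law, or tosses a coin if that law is undefined.

By successive cancellation~\cite{arikan}, the sampler uses $O(Nn\log n)$ operations and $Nn$ evaluations of the probabilities $\Pr[S_j=1\mid Y,S_{<j}]$.

\begin{lemma}[prescribing parities]\label{lem:polar}
There are sets $F_j$ with $\sum_j|F_j|\ge nH(S_1,\dots,S_N\mid Y)-CNn^{1-1/200}$ such that:
\begin{itemize}
\item If each supplied bit is uniform given $Y^n$ and all earlier bits, then the joint law of $Y^n$ and the output is within total variation $Nn^{-249}$ of the true law.
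\item If $S_j,S_{j'}$ are uniform and the channel $S_j\to(Y,S_{<j})$ is a degraded version of the channel $S_{j'}\to(Y,S_{<j'})$, then $F_{j'}\subseteq F_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $j$ and put $H_j=H(S_j\mid Y,S_{<j})$. Let $p_i$ be the conditional probability that bit $i$ of $U_j$ is $1$, and let $Z_i=\E\,2\sqrt{p_i(1-p_i)}$. Define $F_j=\{i:1-Z_i^2\le n^{-500}\}$. Concavity gives $\E|2p_i-1|\le\sqrt{1-Z_i^2}$, and summing over free positions proves the first property. Degradation increases each $Z_i$, which proves the second.

Along a random branch of the polar recursion, each step replaces $Z$ either by $Z^2$ or by a number in $[Z\sqrt{2-Z^2},\,2Z-Z^2]$, each with probability $1/2$. Guruswami and Xia~\cite{gx} deduce from these relations that $\E\sqrt{Z(1-Z)}\le0.95^l$ after $l$ steps. The conditional entropy is at most $Z$ and has mean $H_j$. By Markov's inequality, after $\lfloor k/2\rfloor$ steps we have $1-Z^2\le4n^{-0.03}$ with probability at least $H_j-Cn^{-0.02}$.

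A step of the first kind at most doubles $1-Z^2$, and a step of the second kind reduces it to at most its square. The next $\lfloor k/100\rfloor$ steps include $16$ of the second kind, except with probability $Ck^{16}n^{-0.01}$. They bring $1-Z^2$ below $(4n^{-0.02})^{2^{16}}\le n^{-1000}$ for large $n$. The remaining steps multiply it by at most $n$. Hence $|F_j|\ge nH_j-Cn^{1-1/200}$.
\end{proof}

\subsection{Hermite Expansions}\label{sec:hermite}

We use the Bargmann isometry and Gaussian hypercontractivity~\cite{bargmann,janson} in the following form. Let $\gamma_\Sigma$ be the density of $\Nc(0,\Sigma)$, and let $\zeta$ be a circular complex Gaussian vector with covariance $\Sigma^{-1}$. For an entire function $Q$ put $\norm Q_\Sigma^2=\E|Q(\zeta)|^2$. If this is finite, there is a unique function $f=h\gamma_\Sigma$ with
\[
\int e^{\ip tx}f(x)\,dx=Q(t)\,e^{t^\top\Sigma t/2},\qquad
\norm f_{L^1}\le\norm h_{L^2(\gamma_\Sigma)}=\norm Q_\Sigma .
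\]
We call $Q$ the \emph{symbol} of $f$. If $Q$ is a polynomial, then $f=Q(-\nabla)\gamma_\Sigma$. Homogeneous parts of different degrees are orthogonal. For a symmetric tensor $\Tc$ of order $r$ and $\Sigma\succeq vI$,
\[
\norm{\ip{\Tc}{t^{\otimes r}}}_\Sigma^2\le r!\,v^{-r}\norm\Tc^2,
\]
with equality when $\Sigma=vI$. Finally, for Gaussian polynomials of bounded degree, each fixed $L^p$ norm is at most a dimension-free constant times the $L^2$ norm.

\subsection{Entropy Deficit on the Cube}

For a random $\sigma\in\{\pm1\}^N$, the \emph{deficit} $\Delta=(N-H(\sigma))\ln2$ is its relative entropy with respect to the uniform law.

\begin{lemma}[quadratic forms]\label{lem:hw}
For every matrix $B$, $\ |\E\,\sigma^\top B\sigma-\operatorname{tr}B|\le C(\norm B_F\sqrt\Delta+\norm B\Delta)$.
\end{lemma}
\begin{proof}
Under the uniform law, the Hanson--Wright inequality~\cite{hw} bounds the logarithmic moment generating function of $\sigma^\top B\sigma-\operatorname{tr}B$ by $C\theta^2\norm B_F^2$ for $|\theta|\le c/\norm B$. The variational formula for relative entropy then bounds the left side by $\Delta/|\theta|+C|\theta|\norm B_F^2$. Optimize over $\theta$.
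\end{proof}

\begin{lemma}[multilinear tests]\label{lem:grad}
Let $F$ be a real multilinear polynomial with $F(0)=0$. Let $\chi^p$ have independent Bernoulli$(p)$ entries, independent of $\sigma$. Then
\[
(\E F(\sigma))^2\le2\Delta\int_0^1\E\norm{\nabla F(\chi^p\circ\sigma)}^2\,dp .
\]
\end{lemma}
\begin{proof}
Let $m_j^p$ be the conditional mean of $\sigma_j$ given the other entries of $\chi^p\circ\sigma$. Reveal the bits at independent uniform times in $[0,1]$. The chain rule and Pinsker's inequality give $\Delta\ge\frac12\int_0^1\sum_j\E(m_j^p)^2dp$. By multilinearity,
\[
\E F(\sigma)=\int_0^1\sum_j\E\,\sigma_j\partial_jF(p\sigma)\,dp=\int_0^1\sum_j\E\,m_j^p\,\partial_jF(\chi^p\circ\sigma)\,dp .
\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{\CQ: Optimal Bit-Linear Quantization}

\subsection{MSE Optimal \CQ}

We first build a quantizer for Gaussian vectors of dimension $\poly(b)$ and then reduce arbitrary inputs to that case. Throughout, $b$ is sufficiently large.

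\paragraph{Leading Digits.}
Rounding a standard Gaussian to a grid of spacing $\lambda$ takes about $\log_2(\sqrt{2\pi e}/\lambda)$ bits. The next lemma writes the rounded vector as a signed sum while giving up barely more entropy than that.

\begin{lemma}[shaping by signed sums]\label{lem:shape}
Fix a constant $C_0$. There are a power of four $m=\Theta(b^{3/2})$, a matrix $\Phi$ with $m$ rows and $N_0=m(\lfloor b\rfloor-1)$ columns, and a spacing $1/\poly(b)\le\lambda\le b^{-C_0}$, such that all vectors $\Phi\sigma$ lie in one translate $\Gamma$ of $\lambda\Z^m$.

Moreover, there is a rule that, given $X\in\R^m$, draws $\sigma_1,\dots,\sigma_{N_0}$ in order, with conditional probabilities computable in time $\poly(b)$. For $X\sim\Nc(0,I)$ it satisfies:
\begin{itemize}
\item $\Phi\sigma$ is the point of $\Gamma$ nearest to $X$, except with probability $b^{-C_0}$.
\item $H(\sigma\mid X)\ge N_0-m\log_2\dfrac{\sqrt{2\pi e}}\lambda-\dfrac{(1+o(1))\,m}{12b^3\ln2}$.
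\end{itemize}
\end{lemma}
\begin{proof}
Let $J$ be a large integer constant depending on $C_0$. Constants in this proof may depend on $J$. Put
\[
L=\lceil J\log_2b\rceil,\qquad b_1=\lceil b^{0.9}\rceil,\qquad b_2=\lfloor b\rfloor-1-b_1-JL .
\]
When $m$ is a power of four, $\R^m$ has $m/2$ orthonormal bases with entries $\pm m^{-1/2}$ such that vectors from different bases have inner product $\pm m^{-1/2}$~\cite{ccks}. The columns of $\Phi$ are, in order:
\begin{itemize}
\item \emph{Dense columns:} the vectors of $b_2$ of these bases, multiplied by $\alpha$.
\item \emph{Axis columns:} for each coordinate vector $e_i$, $b_1$ copies of $\beta e_i$, and $J$ copies of each of $\beta2^{-1}e_i,\dots,\beta2^{-L}e_i$.
\end{itemize}
Choose $\alpha,\beta$ so that $\alpha/\sqrt m$ is a multiple of $\beta2^{-L}$, and
\[
v:=\beta^2(b_1+J/3)=(1+o(1))b^{-1/3},\qquad b_2\alpha^2+v=1 .
\]
Then $\alpha^2=(1+o(1))/b$. With $\lambda=2\beta2^{-L}$, flipping any bit moves $\Phi\sigma$ by an element of $\lambda\Z^m$.

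Consider the \emph{reference law}, in which $\sigma$ is uniform and $X=\Phi\sigma+\xi$ with $\xi$ uniform on $[-\lambda/2,\lambda/2]^m$. A \emph{suffix} is $X$ with the terms of some initial dense columns deleted. We first approximate the densities of all suffixes.

\emph{Step 1: the approximations.}
In each coordinate, $\xi$ completes one of the $J$ binary expansions to a uniform variable on $[-\beta,\beta]$. Completing the other expansions changes the density by $O(m2^{-L})$ in $L^1$. After this change, a suffix is a signed sum of countably many columns $a$, and its covariance satisfies $\Sigma\succeq vI$. Its moment generating function is $\Psi(t)e^{t^\top\Sigma t/2}$, where near $t=0$
\[
\ln\Psi=\kappa_4+\kappa_6+\cdots,\qquad \kappa_r(t)=c_r\sum_a\ip at^r,\qquad c_4=-\tfrac1{12}.
\]
Here $c_r$ are the Taylor coefficients of $\ln\cosh$. The approximation $f$ is the function whose symbol is the degree-$J$ Taylor polynomial of $\Psi$.

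For even $r\ge4$, the squared norm of $\sum a^{\otimes r}$ is at most
\begin{equation}\label{eq:tensors}
mb_2\alpha^{2r}(1+b/m)\ \text{ over dense columns},\qquad Cmb_1^2\beta^{2r}\ \text{ over axis columns}.
\end{equation}
Thus $\norm{\kappa_r}_\Sigma^2=O(b^{5/2-2r/3}+b^{3.3-0.9r})=O(b^{-r/24})$ for every $\Sigma\succeq vI$. By H\"older's inequality and hypercontractivity, the homogeneous part $\Psi_r(\zeta)$ of degree $r\le2J$ has $L^4$ norm $O(b^{-r/48})$.

\emph{Step 2: each suffix density is within $\epsilon_1:=b^{-J/50}$ of its approximation in $L^1$.}
Start with the axis part of one coordinate, scaled to unit variance. With $w^2=b_1+J/3$, its characteristic function is
\[
\cos^{b_1}(t/w)\Big(\frac{\sin(t/w)}{t/w}\Big)^J .
\]
The corresponding $\Psi$ is bounded on the complex disc of radius $b_1^{1/4}$. So for $|t|\le\ln b$, its Taylor remainder is $O((|t|b_1^{-1/4})^{J+1})$.

For $|t|>\ln b$, write $t/w=\pi l+u$ with $l\in\Z$ and $|u|\le\pi/2$. The characteristic function is at most $e^{-b_1u^2/2}$ in modulus if $l=0$, and at most $e^{-b_1u^2/2}|u/l|^J$ otherwise. Plancherel's theorem now bounds the $L^2$ error by $O(b_1^{-J/4})$. The density and its approximation both have mass $b^{-\omega(1)}$ outside $[-\ln b,\ln b]$, so the $L^1$ error is $O(b^{-J/5})$.

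Next, add the other coordinates one at a time. Each step multiplies two symbols and discards terms of degree between $J+1$ and $2J$. This adds $O(b^{-J/48})$ to the error.

Finally, add the dense columns one at a time. Convolving with $\pm a$ does not increase the $L^1$ error. It replaces $\Sigma$ by $\Sigma+aa^\top$ and multiplies the symbol by $e^{-u^2/2}\cosh u$, where $u=\ip at$. The variance of $\ip a\zeta$ is at most $\alpha^2/v=O(b^{-2/3})$. Hence the Taylor tail of this factor beyond degree $J-r$ has $L^4$ norm $O(b^{-(J-r+1)/3})$. Multiplying by $\Psi_r$ and summing over $r\le J$ shows that truncation again costs $O(b^{-J/48})$. There are $O(b^{5/2})$ steps in all, which proves the claim for large $J$.

\emph{Step 3: the full sum.}
Here $\Sigma=I$ and $f=(1+h)\gamma_I$, where $h$ is a polynomial of Gaussian mean zero. By~\eqref{eq:tensors} and $b_1\beta^4=o(b^{-3/2})$,
\[
\norm{\kappa_4}_I^2=\frac{24}{144}\Big\|\sum_aa^{\otimes4}\Big\|^2\le(1+o(1))\frac m{6b^3}=o(1).
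\]
The higher cumulants, and all products of two or more cumulants, have squared norm $o(m/b^3)$. Therefore $\E h^2\le(1+o(1))m/(6b^3)$.

\emph{Step 4: the rule.}
Draw each dense bit with probabilities proportional to the positive part of the next suffix's approximation, evaluated at the two possible residuals. Draw the axis bits from their exact reference conditionals, which dynamic programming computes one coordinate at a time. Toss a coin whenever a probability is undefined.

By Step 2, each dense probability differs from its reference value by at most $\epsilon_1$ on average under the reference law. Let $q$ be the reference density of $X$. Given $X$, the reference law of $\sigma$ is uniform on the $2^{N_0}\lambda^mq(X)$ strings for which $\Phi\sigma$ is the nearest grid point. For $X\sim q$, the rule is therefore within expected total variation $N_0\epsilon_1$ of this uniform law.

Call $X$ good if $|h|\le b^{-1/2}$, if $|q/\gamma_I-1-h|\le\sqrt{\epsilon_1}$, and if this total variation distance is at most $\sqrt{\epsilon_1}$. The first two conditions imply $\gamma_I\le2q$. Hypercontractivity and Markov's inequality then show that a Gaussian $X$ is good except with probability $O(N_0\sqrt{\epsilon_1})$. This gives the first claim.

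On the good set, $\ln(q/\gamma_I)\ge h-(\frac12+o(1))h^2-O(\sqrt{\epsilon_1})$. By continuity of entropy, for large $J$,
\[
H(\sigma\mid X)\ln2\ge N_0\ln2+m\ln\lambda-\frac m2\ln(2\pi e)-\frac12\E h^2-o(m/b^3).
\]
The second claim follows from Step 3.
\end{proof}

\paragraph{Remaining Digits and Their Carries.}
The entropy $H(\sigma\mid X)$ is freedom that the encoder has not yet used. We spend it on the low-order digits of other coordinates.

Let $n$ be the least power of two above $b^{1300}$, and apply Lemma~\ref{lem:shape} with $b^{-C_0}\le n^{-200}$. A \emph{block} has $n'=nm$ coordinates, on which $\Phi$ and $\Gamma$ act in $n$ separate copies. A \emph{chain} has $T=\lceil b^5\rceil$ blocks, and so $M=Tn'$ coordinates. Algorithm~\ref{alg:chain} summarizes the construction given in the next proof.

\begin{algorithm}[t]
\caption{\CQ on one chain}\label{alg:chain}
\begin{algorithmic}[1]
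\STATE \textbf{Procedure} \textsc{Quant}$(y_1,\dots,y_T)$
\STATE $\xi_t\gets y_t-(\text{nearest point of }\Gamma)$ for every $t$
\STATE $z_t\gets$ polar lattice approximation of $\xi_t$ for every $t$
\STATE $\sigma_0\gets$ the stored digits of $z_1$
\FOR{$t=1,\dots,T$}
\STATE $c_t\gets\mathcal L_t(\sigma_{t-1})-z_t$ \COMMENT{the carry, which lies in $\lambda\Z^{n'}$}
\STATE $\sigma_t\gets$ polar sampler on input $y_t-c_t$, with parities encoding $z_{t+1}$ if $t<T$
\ENDFOR
\STATE \textbf{output:} $\sigma_0,\dots,\sigma_T$
\STATE \textbf{Procedure} \textsc{DeQuant}$(\sigma_0,\dots,\sigma_T)$
\STATE \textbf{output:} $\tilde y_t=\Phi\sigma_t+\mathcal L_t(\sigma_{t-1})$ for every $t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[one chain]\label{lem:chain}
There are $s$ with $s^2=D_\star(b)$, a fixed affine decoder on $(b-b^{-7/2}+O(b^{-4}))M$ bits, and a randomized $\poly(b)$-time encoder with the following property. On input $y\sim\Nc(0,I_M)$, the encoder reports success with probability at least $1-n^{-100}$. On success, $\norm{\tilde y-y}^2\le(1+b^{-4})s^2M$, and $\tilde y-y$ equals a vector computed from $y\bmod\lambda$ and the coins alone.
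\end{lemma}
\begin{proof}
The value $s=\Theta(2^{-b})$ is fixed in Step 2. Choose $K\le2b$ so that $\lambda'=\lambda2^{-K}$ lies in $(s/2b,\,s/b]$.

\emph{Step 1: the lattice.}
On the circle $\R/\lambda\Z$, let $z$ be a uniform multiple of $\lambda'$ and let $\xi=z+\Nc(0,s^2)$. Then $\xi$ is within $e^{-cb^2}$ of uniform, and
\[
K-H(z\mid\xi)\le\log_2\frac{\lambda}{s\sqrt{2\pi e}}+o(b^{-4}).
\]
Apply Lemma~\ref{lem:polar} with length $n'$, with $Y=\xi$, and with the binary digits of $z/\lambda'$ taken from least to most significant.

Given the lower digits, digit $l$ is observed modulo $2$ in Gaussian noise of standard deviation $s/(2^l\lambda')$. Its likelihoods are wrapped Gaussian densities. They can be computed to relative error $e^{-b^2}$ in time $\poly(b)$, which affects none of the estimates below. The channel of digit $l$ is a degraded version of that of digit $l+1$, so the free sets shrink as $l$ grows.

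For a block, write $z=\lambda'P_{n'}u$ with $u\in(\Z/2^K\Z)^{n'}$. Modulo $2$, digit plane $l$ of $u$ is the polar transform of digit plane $l$ of $z/\lambda'$, plus a function of the lower planes. So the polar sampler lets us prescribe the lowest $f_i$ digits of each $u_i$, for certain numbers $f_i$. We call these digits \emph{frozen}, draw them uniformly in advance, and build them into the decoder. The other digits are \emph{stored}. Their number is at most
\begin{equation}\label{eq:demand}
n'\Big(\log_2\frac\lambda{s\sqrt{2\pi e}}+b^{-4}\Big).
\end{equation}

The remainder $\xi_t$ in Algorithm~\ref{alg:chain} is within $e^{-cb^2}$ of uniform. Run the sampler on it, and let $z_t$ be the representative of the result nearest to $\xi_t$. Up to total variation $n^{-200}$, the digits of the corresponding $u$ are independent and uniform, and
\begin{equation}\label{eq:fine}
\norm{z_t-\xi_t}^2\le(1+b^{-4})s^2n' .
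\end{equation}

\emph{Step 2: the budget.}
The string $\sigma_t$ has $\lfloor(b-b^{-7/2})n'\rfloor$ bits. Of these, $nN_0$ come from the polar sampler of length $n$ for the pair $(X,\sigma)$ of Lemma~\ref{lem:shape}. The others are spare bits, which $\Phi$ ignores.

The string is generated in \emph{rounds}. There is one round for each $U_j$ and one for each batch of at most $n$ spare bits. All spare bits count as free positions. The total number of free positions is at least
\begin{equation}\label{eq:supply}
n'\Big(b-2b^{-7/2}-\log_2\frac{\sqrt{2\pi e}}\lambda-\frac{1+o(1)}{12b^3\ln2}\Big).
\end{equation}
Choose $s$ to make~\eqref{eq:demand} and~\eqref{eq:supply} equal. The terms in $\lambda$ cancel, and $s^2=D_\star(b)$.

We assign the stored digits to distinct free positions so that the digits of each $u_i$ occupy different rounds. To see that this is possible, let $\phi_j\le n$ be the number of free positions in round $j$, and let $\phi=\sum_j\phi_j\ge bn'/2$. The numbers $(K-f_i)\phi_j/\phi$ are at most $4/m\le1$. They have row sums $K-f_i$ and column sums at most $\phi_j$. Integrality of bipartite flows gives a $0/1$ matrix with the same properties. Within each $u_i$, we give lower digits the earlier rounds.

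\emph{Step 3: the decoder.}
Each free position is the parity of a set of at most $n$ stored bits. For the position assigned to digit $l$ of $u_i$, let $w_{il}$ be the sum of these $0/1$ bits \emph{over the integers}. Define
\[
\hat u_i=(\text{frozen part of }u_i)+\sum_{l=f_i}^{K-1}2^lw_{il},\qquad
\mathcal L_t(\sigma_{t-1})=\lambda'P_{n'}\hat u .
\]
This map is affine over the reals.

When the round containing $w_{il}$ begins, all $w_{il'}$ with $l'<l$ are known. The encoder supplies the parity of $w_{il}$ that makes digit $l$ of $\hat u_i$ agree with digit $l$ of $u_i$. Later terms do not change that digit. Unassigned free positions, including all those of $\sigma_T$, receive coin tosses. For $t=1$, the $w_{il}$ are stored directly in $\sigma_0$, which costs at most $2b/T$ bits per coordinate of the chain.

It follows that $\hat u\equiv u\pmod{2^K}$. Hence the carry $c_t=\mathcal L_t(\sigma_{t-1})-z_t$ lies in $\lambda\Z^{n'}$. Since $0\le w_{il}\le n$, we also have $\norm{c_t}\le\lambda n^4$.

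\emph{Step 4: correctness.}
Condition on $y_{<t}$, the frozen digits and the coins. Then $c_t$ depends on $y_t$ only through $\xi_t$. The map $y_t\mapsto y_t-c_t$ preserves $\xi_t$ and Lebesgue measure, and it moves points by at most $\lambda n^4$. So $y_t-c_t$ is within total variation $C\lambda n^5$ of a standard Gaussian vector.

The digits of $z_{t+1}$ are independent of this vector and almost uniform. Each supplied parity is a fresh digit plus a known bit. Lemmas~\ref{lem:polar} and~\ref{lem:shape} therefore give $\Phi\sigma_t=y_t-c_t-\xi_t$, except with probability $n^{-190}$. In that case
\[
\tilde y_t=(y_t-c_t-\xi_t)+(z_t+c_t)=y_t+(z_t-\xi_t).
\]
The encoder reports success if this identity and~\eqref{eq:fine} hold for all $t$. A union bound gives failure probability at most $n^{-100}$. By averaging, we can fix the frozen digits and keep this bound.
\end{proof}

\paragraph{Removing Failures.}
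A failure probability of $n^{-100}$ is far larger than $4^{-b}$, and a linear decoder has no escape code. We repair failures with a small number of random directions. Put $\eta=b^{-8}$. A \emph{group} consists of $k=\lceil b^{17}\rceil$ chains and has $M'=kM\le n^2$ coordinates.

\begin{lemma}[one group]\label{lem:group}
There is a bit-linear quantizer on $\R^{M'}$ with at most $(b-\frac12b^{-7/2})M'$ bits and a $\poly(b)$-time encoder. On input $g\sim\Nc(0,(1-\eta)I)$, its error $e$ satisfies
\[
\E\norm e^2\le(1+O(b^{-4}))s^2M',\qquad \E\ip ge^2\le(1+O(b^{-4}))s^2M' .
\]
\end{lemma}
\begin{proof}
Let $R=\lceil b\rceil$ and $r=\lceil b^{10}\rceil M$. The shared randomness consists of independent standard Gaussian matrices $V_1,\dots,V_R$ of size $M'\times r$. The encoder keeps a set $O$ of chains, initially empty, and makes up to $R$ attempts. Attempt $t$ is as follows.
\begin{enumerate}
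\item Draw a fresh standard Gaussian vector $g'_i$ for each chain $i\in O$.
\item Using only the rows of $V_t$ that belong to $O$, find $w$ with $\norm w^2=\eta$ such that $y=g+V_tw$ equals $g'_i$ on each chain $i\in O$.
\item Encode every chain of $y$ by Lemma~\ref{lem:chain}. If some chain fails, add one failing chain to $O$ and go to the next attempt.
\end{enumerate}
On success, store the codes of the chains and a rounding $\tilde w$ of $w$ to precision $8^{-b}$. The decoder outputs $\tilde y-V_t\tilde w$. This is affine in the stored bits, because we reserve a separate field for each $t$ and put zero in the unused fields. The extra cost is $O(Rrb)=O(b^{-5}M')$ bits.

We check that $w$ exists. There are at most $RM$ equations. Except with probability $\poly(b)e^{-cM}$, their right side has squared norm at most $16RM$ and their matrix has least singular value at least $\sqrt r/2$. The least-norm solution then has squared norm at most $64RM/r<\eta$, and adding a kernel vector gives $\norm w^2=\eta$.

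Outside $O$, the entries of $V_tw$ are independent $\Nc(0,\eta)$ variables, independent of the past. If all attempts fail, they single out a sequence of failing chains $i_1,\dots,i_R$. The first occurrence of a chain in this sequence is a failure on $g_i$ plus fresh noise. Each later occurrence is a failure on a fresh $g'_i$. For a fixed sequence these events are independent, and each has probability at most $n^{-100}$. So all attempts fail with probability at most $(kn^{-100})^R$.

Thus the encoder fails with probability at most $2^{-20b}$. In that case it outputs an arbitrary string. Both $\norm g$ and the largest norm of a reconstruction have all fixed moments bounded by $\poly(b)$. By Cauchy--Schwarz, failure contributes at most $2^{-9b}$ to either expectation. Rounding $w$ changes $\norm e$ and $\ip ge$ by at most $8^{-b}\poly(b)$ in $L^2$. The first bound now follows from Lemma~\ref{lem:chain}.

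For the second bound, the first attempt succeeds with probability at least $1-n^{-99}$, so later attempts contribute $O(s^2n^{-40})$. The error of a successful first attempt is a function of $y\bmod\lambda$ and the coins. Given $g$, the vector $y\bmod\lambda$ is within $M'e^{-c\eta/\lambda^2}$ of uniform. Up to this total variation error, $e$ is therefore independent of $g$. For independent vectors, $\E\ip ge^2=(1-\eta)\E\norm e^2$.
\end{proof}

\paragraph{From Fixed Vectors to Gaussian Vectors.}
Let $d'$ be a multiple of $M'$, and let $u\in\R^{d'}$ be rotation invariant with a fixed norm satisfying $\norm u^2\le(1-2\eta)d'$. Let $\omega$ be a shared uniform unit vector. The encoder privately draws $\varrho$ with the law of $\norm{\Nc(0,(1-\eta)I_{d'})}$.

Except with probability $e^{-c\eta^2d'}$, we have $\norm u\le\varrho\le2\sqrt{d'}$. The encoder then takes the $w_0\ge0$ for which
\begin{equation}\label{eq:gauss}
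g=u+w_0\omega\quad\text{has norm }\varrho .
\end{equation}
In the exceptional case it takes $g=\varrho u/\norm u$ and $w_0=0$. By rotation invariance, $g$ has exactly the law $\Nc(0,(1-\eta)I)$.

The encoder quantizes the groups of $g$ independently and stores $w_0$ to precision $8^{-b}$, using $O(b+\log d')$ bits. The decoder outputs $\tilde g-\tilde w_0\omega$, which is affine in the stored bits. We call this the \emph{Gaussian reduction}.

\begin{theorem}[performance guarantee: $\CQ_{\tt mse}$]\label{thm:mse}
There is an absolute constant $C$ such that, for all $b\ge C$ and $d\ge b^C$, some bit-linear quantizer of bit-width $b$ satisfies
\[
D_{\tt mse}\le\Big(1+\frac{1+o(1)}{6b^3}\Big)4^{-b}.
\]
Encoding, and multiplication by $A$ or $A^\top$, take $O(d\log d+db^C)$ operations.
\end{theorem}
\begin{proof}
Pad $d$ to be even and identify $\R^d$ with $\mathbb C^{d/2}$. Apply independent random signs, the unitary Fourier transform, and a random permutation of the $d$ real coordinates. Then multiply by $\sqrt{(1-3\eta)d}$. Split the result into groups, padding the last one with zeros.

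Before the permutation, each coordinate is a Rademacher sum of variance at most $2$, and the mean square of the coordinates is exactly $1-3\eta$. So a given group contains an entry larger than $b$ in absolute value with probability at most $2M'e^{-b^2/4}$. Apply Hoeffding's inequality for sampling without replacement~\cite{hoeffding} to the squared entries, truncated at $b^2$. It shows that the group has squared norm at most $(1-2\eta)M'$, except with probability $2^{-20b}$.

Rotate each group by an independent Haar matrix and apply the Gaussian reduction with $d'=M'$. Groups that are too long receive arbitrary strings. As in Lemma~\ref{lem:group}, all exceptional events contribute $O(2^{-9b})$ to the mean squared error of a group. Undoing the transforms gives $D_{\tt mse}\le(1+O(b^{-4}))s^2$.

For $d\ge b^5M'$, the unused $\frac12b^{-7/2}$ bits per coordinate pay for the padding and for the numbers $w_0$. Every operation other than the initial transform acts on $\poly(b)$ coordinates at a time.
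\end{proof}

\subsection{Inner-product Optimal \CQ}

Rotation invariance controls queries orthogonal to $x$ and makes it easy to remove bias. The query $y=x$ needs a separate argument, which uses the second bound of Lemma~\ref{lem:group}.

\begin{theorem}[performance guarantee: $\CQ_{\tt prod}$]\label{thm:prod}
There is an absolute constant $C$ such that, for all $b\ge C$ and $d\ge b^C$, some unbiased bit-linear quantizer of bit-width $b$ satisfies
\[
D_{\tt prod}\le\Big(1+\frac{1+o(1)}{6b^3}\Big)\frac{4^{-b}}d .
\]
Encoding takes $O(d^2+db^C)$ operations.
\end{theorem}
\begin{proof}
Pad $d$ to a multiple $d'$ of $M'$. Let $\Pi$ be a Haar orthogonal matrix of order $d'$, and apply the Gaussian reduction to $u=\sqrt{(1-2\eta)d'}\,\Pi x$. Call the resulting reconstruction $\hat x$. By Lemma~\ref{lem:group}, $\E\norm{\hat x-x}^2\le(1+O(b^{-4}))s^2$.

The law of $\hat x$ is invariant under orthogonal maps that fix $x$. Hence $\E\hat x=\rho x$, where $\rho=1+O(2^{-b})$ does not depend on $x$. We output $\tilde x=\hat x/\rho$, which is unbiased. Its covariance has $x$ as an eigenvector. On $x^\perp$ it is a multiple of the identity, at most $(1+O(b^{-4}))s^2/(d'-1)$. It remains to prove the same bound for $\operatorname{Var}\ip x{\hat x}$.

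Let $e=\tilde g-g$. The rounding of $w_0$ and the exceptional case of~\eqref{eq:gauss} are negligible. So it suffices to show that $\ip ue$ has standard deviation at most $(1+O(b^{-4}))s\sqrt{d'}$. Put $a=\ip ug/\norm g^2$ and $a_0=(1-2\eta)/(1-\eta)$, and write
\[
\ip ue=a_0\ip ge+(a-a_0)\ip ge+\ip{u-ag}e .
\]
The groups are independent. By Lemma~\ref{lem:group}, $\ip ge$ has standard deviation at most $(1+O(b^{-4}))s\sqrt{d'}$, and its mean is $O(sd'/\sqrt{M'})$. This handles the first term.

By~\eqref{eq:gauss}, $a=(\norm u^2+w_0\ip u\omega)/\varrho^2$. So $a-a_0$ is $O(1/\sqrt{d'})$ in $L^2$. Outside an event of probability $e^{-\sqrt{d'}}$, we also have $|a-a_0|\le\eta$ and $\norm{u-ag}^2=\norm u^2-a^2\varrho^2\le C\eta d'$. That event is negligible, since all quantities involved have moments polynomial in $d'$. Splitting $\ip ge$ into its mean and its fluctuation shows that the second term is $O(b^{-4}s\sqrt{d'})$ in $L^2$.

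Given $g$, $a$ and $e$, the vector $u-ag$ has a uniformly random direction in $g^\perp$. So the third term has second moment $O(\eta s^2d')$. Since $\sqrt\eta=b^{-4}$, the theorem follows.
\end{proof}

\subsection{Lower Bounds}

The sum $\sum_j\sigma_ja_j$ of independent signs has fourth cumulant tensor $-2\sum_ja_j^{\otimes4}$. The next lemma says how much entropy must be given up to cancel it. The constant $12$ matches the one in Lemma~\ref{lem:shape}.

\begin{lemma}[cost of cancelling the fourth cumulant]\label{lem:core}
Let $\sigma\in\{\pm1\}^N$ have deficit $\Delta$, and let $g$ be a standard Gaussian vector on the same probability space. Let $A$ have columns $a_j$. Suppose that
\[
\norm A^2\le1+\epsilon\le2,\qquad \max_j\norm{a_j}^2\le\tau\le2,\qquad \E\norm{g-A\sigma}^2\le\delta N,
\]
where $\epsilon\ge0$ and $0<\delta\le1$. Then
\[
\sum_j\norm{a_j}^8\le\big(12+C\epsilon+C\sqrt\tau\big)\Delta+C\delta^{1/8}N .
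\]
\end{lemma}
\begin{proof}
Put $G=A^\top A$, $e=g-A\sigma$, $\theta=\delta^{1/8}/16$ and $\iota=\sqrt{-1}$. Define
\[
\Tc=\sum_ja_j^{\otimes4},\qquad \mu_i=G_{ii}-\sum_jG_{ij}^2,\qquad W^2=\norm\Tc^2+\norm\mu^2 .
\]
We have $\norm\Tc^2=\sum_{i,j}G_{ij}^4\ge\sum_j\norm{a_j}^8$, so it suffices to bound $W^2$. Let $A_r$ be the matrix with columns $a_j^{\otimes r}$. Schur's inequality for entrywise products gives
\begin{equation}\label{eq:schur}
\norm{A_r}^2=\norm{G^{\circ r}}\le(1+\epsilon)\tau^{r-1},\qquad\text{and also}\qquad \norm{G^{\circ3}}_F\le\tau W .
\end{equation}

\emph{Step 1: a bounded test and a quartic test.}
For $y\in[-1,1]^N$ let $\Pi_i(t)=\prod_j(1+\iota tG_{ij}y_j)$. Write
\[
\mathcal Df=\theta^{-4}\big(f(2\theta)-4f(\theta)+6f(0)-4f(-\theta)+f(-2\theta)\big),
\]
and define
\[
F(y)=\sum_i\mathcal D\Pi_i,\qquad
\tilde F(y,w)=\sum_i\frac{d^4}{dt^4}\Big[e^{\iota t\ip{a_i}w}\Pi_i(t)\Big]_{t=0}.
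\]
Both are real and multilinear in $y$, and $F(0)=0$. The polynomial $\tilde F$ is homogeneous of degree $4$ in $(y,w)$. We will apply Lemma~\ref{lem:grad} to $F$ but compute with $\tilde F$, whose extra argument replaces $A\sigma$ by the exact Gaussian $g$. This step compares the two.

Since $|G_{ij}|\le2$ and $\sum_jG_{ij}^2\le4$, we can write $\Pi_i(t)=e^{\iota t(Gy)_i}R_i(t)$ with $R_i$ analytic and $|R_i|\le2$ on the disc $|t|\le1/4$. Put $z_i=\ip{a_i}{Ay+w}$ and
\[
E_i=\theta^{-3}|\ip{a_i}w|+\theta(1+|z_i|)^5 .
\]
For every $r\ge0$,
\begin{equation}\label{eq:compare}
\Big|\mathcal D\big[(\iota t)^r\Pi_i\big]-\frac{d^4}{dt^4}\big[(\iota t)^re^{\iota t\ip{a_i}w}\Pi_i\big]_{t=0}\Big|\le C8^{-r}E_i .
\end{equation}
For $r\le4$, inserting the exponential inside $\mathcal D$ costs the first term of $E_i$. Replacing $\mathcal D$ by the derivative costs the second, by Taylor's theorem and Cauchy's estimates for $R_i$. For $r\ge5$, the derivative vanishes and the difference is $O(\theta^{-4}(2\theta)^r)$.

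Next,
\begin{equation}\label{eq:derivative}
\partial_{y_j}\Pi_i=\Pi_i\sum_{r\ge1}(\iota tG_{ij})^r(-y_j)^{r-1}.
\end{equation}
Together with~\eqref{eq:compare} and $\norm{G^{\circ r}}\le2^r$, this gives $\norm{\nabla F-\nabla_y\tilde F}\le C\norm E$. Also $|F-\tilde F|\le C\sum_iE_i$.

Now take $y=\chi^p\circ\sigma$ and $w=pe$. Then $z_i=p\ip{a_i}g+\sum_jG_{ij}(\chi_j^p-p)\sigma_j$, whose fixed moments are bounded by constants. Hence
\begin{equation}\label{eq:E}
\E\norm E^2\le C(\theta^{-6}\delta N+\theta^2N)\le C\theta^2N .
\end{equation}

\emph{Step 2: the mean.}
At $(y,w)=(\sigma,e)$ we have $z_i=\ip{a_i}g$. Let $h_{l,i}/l!$ be the coefficient of $(\iota t)^l$ in $e^{\iota t\ip{a_i}e}\Pi_i(t)$. Put $p_{r,i}=\sum_j(G_{ij}\sigma_j)^r$, so that $p_{2,i}=G_{ii}-\mu_i$ and $p_3=G^{\circ3}\sigma$. Dropping the index $i$, we have $h_0=1$, $h_1=z$, and
\[
h_2=z^2-p_2,\qquad h_3=z^3-3zp_2+2p_3,\qquad h_4=z^4-6z^2p_2+3p_2^2+8zp_3-6p_4 .
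\]
Since $z_i\sim\Nc(0,G_{ii})$,
\[
\E\tilde F(\sigma,e)=3\norm\mu^2+8\,\E\,g^\top AG^{\circ3}\sigma-6\norm\Tc^2 .
\]
Replacing $g$ by $A\sigma$ in the middle term costs $O(\theta N)$. The matrix $GG^{\circ3}$ has trace $\norm\Tc^2$. So Lemma~\ref{lem:hw}, \eqref{eq:schur} and Step 1 give
\begin{equation}\label{eq:mean}
\E F(\sigma)\ge2W^2-C\tau(W\sqrt\Delta+\Delta)-C\theta N .
\end{equation}

\emph{Step 3: derivatives of every order.}
Write $\norm\cdot_2$ for the $L^2$ norm of a random tensor, and put $W'=\sqrt\tau\,(W+\sqrt\Delta)$. For $0\le l\le3$, let $h^*_{l,i}$ be the monic Hermite polynomial of degree $l$ and variance $G_{ii}$, evaluated at $z_i$. Then $\E h^*_{l,i}h^*_{l,j}=l!\,G_{ij}^l$, so $\norm{A_{4-l}h^*_l}_2=\sqrt{l!}\,\norm\Tc$.

The only nonzero differences are $h_2-h_2^*=\mu$ and $h_3-h_3^*=3\mu\circ z+2G^{\circ3}\sigma$. By~\eqref{eq:schur} and Lemma~\ref{lem:hw},
\[
\norm{A(\mu\circ z)}_2=\norm{A_2\mu}\le\sqrt{2\tau}\,W,\qquad
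\norm{AG^{\circ3}\sigma}_2\le C\tau(W+\sqrt\Delta).
\]
Therefore
\begin{equation}\label{eq:hl}
\norm{A_{4-l}h_l}_2\le\sqrt{l!}\,W+CW'\qquad(0\le l\le3).
\end{equation}

For distinct $j_1,\dots,j_k$, formula~\eqref{eq:derivative} gives
\[
\partial_{j_1}\cdots\partial_{j_k}\tilde F(\sigma,e)=\sum_{\substack{r_1,\dots,r_k\ge1\\ r=r_1+\dots+r_k\le4}}\pm\frac{4!}{(4-r)!}\Big[(A_{r_1}\otimes\dots\otimes A_{r_k})^\top A_rh_{4-r}\Big]_{j_1\dots j_k}.
\]
By~\eqref{eq:schur} and~\eqref{eq:hl}, the terms with $r>k$ have norm $O(W')$. The term with $r=k$ has norm at most $(1+\epsilon)^2\,4!\,W/\sqrt{(4-k)!}+O(W')$. Each $k$-element set has $k!$ orderings, so
\begin{equation}\label{eq:levels}
\sum_{|S|=k}\E\big(\partial_S\tilde F(\sigma,e)\big)^2\le24\binom4k\Omega^2,\qquad
\Omega:=(1+\epsilon)^2W+CW' .
\end{equation}

\emph{Step 4: conclusion.}
Given $(\sigma,g)$, the entries of $\chi^p\circ\sigma-p\sigma$ are independent, with mean zero and variance $p(1-p)$. Expand $\tilde F$ in these entries and use homogeneity and~\eqref{eq:levels}:
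\begin{align*}
\E\norm{\nabla_y\tilde F(\chi^p\circ\sigma,pe)}^2
&=\sum_{k=1}^4k\,(p-p^2)^{k-1}p^{2(4-k)}\sum_{|S|=k}\E\big(\partial_S\tilde F(\sigma,e)\big)^2\\
&\le24\,\Omega^2\cdot4p^3 .
\end{align*}
By Lemma~\ref{lem:grad} and~\eqref{eq:E}, $\E F(\sigma)\le\sqrt{2\Delta}\,(\sqrt{24}\,\Omega+C\theta\sqrt N)$. Compare this with~\eqref{eq:mean} and use $\Delta\le N$:
\[
W^2\le\big(\sqrt{12}+C\epsilon+C\sqrt\tau\big)W\sqrt\Delta+C\sqrt\tau\,\Delta+C\theta N .
\]
The inequality $xy\le(x^2+y^2)/2$ finishes the proof.
\end{proof}

We now remove the assumptions on the dictionary by projecting away a small subspace.

\begin{lemma}[arbitrary dictionaries]\label{lem:any}
For every $0<\epsilon<1/2$ there is $c_\epsilon>0$ with the following property. Let $N\ge d$, let $A$ be any $d\times N$ matrix, and let $g\sim\Nc(0,I_d)$. If $\sigma$ has deficit $\Delta$ and $\E\norm{g-A\sigma}^2\le\delta d$ with $\delta>0$, then
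\[
\Delta+C\delta^{1/8}N\ \ge\ \min\Big\{c_\epsilon d,\ (1-C\epsilon)\frac{d^4}{12N^3}\Big\}.
\]
\end{lemma}
\begin{proof}
Assume $\Delta+\delta^{1/8}N\le c_\epsilon d$, since otherwise there is nothing to prove. Let $\Sigma=AA^\top$. Let $P_+$ and $P_-$ project onto its eigenspaces with eigenvalues above $1+\epsilon$ and below $1-\epsilon$. Call their ranks $r_+$ and $r_-$. Comparison with $g$ gives $|\E\norm{P_\pm A\sigma}^2-r_\pm|\le3\sqrt\delta\,d$.

The matrix $B_+=A^\top\Sigma^{-1}P_+A$ is a projection of rank $r_+$, and $\sigma^\top B_+\sigma\le\norm{P_+A\sigma}^2/(1+\epsilon)$. The matrix $B_-=A^\top P_-A$ has norm at most $1$ and trace at most $(1-\epsilon)r_-$. Lemma~\ref{lem:hw}, applied to both, gives
\[
\epsilon(r_++r_-)\le C\big(\sqrt\delta\,d+\sqrt{d\Delta}+\Delta\big).
\]
So $r_++r_-\le\epsilon d$ if $c_\epsilon$ is small. Project $g$ and $A$ onto the remaining eigenspaces.

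Lemma~\ref{lem:core} with $\tau=2$ now gives $\sum_j\norm{a_j}^8\le Cc_\epsilon d$. For small $c_\epsilon$, at most $\epsilon d$ columns have $\norm{a_j}^2>\epsilon^2$. Project onto the orthogonal complement of their span.

The remaining dimension is at least $(1-2\epsilon)d$, and the spectrum of $AA^\top$ still lies in $[1-\epsilon,1+\epsilon]$. Hence
\[
\sum_j\norm{a_j}^8\ge N^{-3}\Big(\sum_j\norm{a_j}^2\Big)^4\ge(1-C\epsilon)\frac{d^4}{N^3}.
\]
Apply Lemma~\ref{lem:core} again, this time with $\tau=\epsilon^2$.
\end{proof}

\begin{theorem}[lower bound for bit-linear quantizers]\label{thm:lower}
Let $d\ge b^{40}$. Every bit-linear quantizer of bit-width $b$, even with a header of up to $d/b^{40}$ additional bits, satisfies
\[
D_{\tt mse}\ge\Big(1+\frac{1-o(1)}{6b^3}\Big)4^{-b},\qquad
D_{\tt prod}\ge\Big(1+\frac{1-o(1)}{6b^3}\Big)\frac{4^{-b}}d .
\]
\end{theorem}
\begin{proof}
Summing over the coordinate queries gives $D_{\tt prod}\ge D_{\tt mse}/d$, so we prove only the first bound. Put $D=\max\{D_{\tt mse},4^{-b}\}$. We may assume that $D\le2\cdot4^{-b}$ and that $N=\lfloor bd\rfloor$.

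Write $g\sim\Nc(0,I_d)$ as $g=\varrho x$ with $\norm x=1$. By averaging, fix all randomness of the quantizer so that $\E\norm{x-\tilde x}^2\le D$. Let $\mathsf h$ be the header, and let $\Delta_{\mathsf h}$ be the deficit of $\sigma$ given its value.

Round $\varrho$ to the nearest multiple $\hat\varrho$ of $2^{-b}$. Since $\operatorname{Var}\varrho\le1$, we have $H(\hat\varrho)=O(b)$. Moreover $\E\norm{g-\hat\varrho\tilde x}^2\le(\sqrt d+2)^2D$. Shannon's bound for the Gaussian source gives $H(\mathsf h,\sigma,\hat\varrho)\ln2\ge\frac d2\ln\frac1D-2\sqrt d$. It follows that
\begin{equation}\label{eq:shannon}
\E\Delta_{\mathsf h}\le\frac d2\ln(4^bD)+o(d/b^3).
\end{equation}

Next, $\E\norm{g-\sqrt d\,\tilde x}^2\le2dD+O(1)$. On average, the law of $g$ given $\mathsf h$ has relative entropy at most $d/b^{40}$ from the standard Gaussian. Apply Talagrand's transportation inequality~\cite{talagrand} for each value of $\mathsf h$. It couples $\sigma$ with an exactly standard Gaussian $g'$ such that
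\[
\E\big[\norm{g'-\sqrt d\,\tilde x}^2\mid\mathsf h\big]\le\delta_{\mathsf h}d,\qquad \E\delta_{\mathsf h}=O(b^{-40}).
\]

To remove the offset, take an independent uniform sign $\sigma_0$. Replace $\sigma$ by $(\sigma_0,\sigma_0\sigma)$ and $g'$ by $\sigma_0g'$, and use the dictionary $\sqrt d\,[a_0\ A]$. This preserves both the deficit and the error.

Now apply Lemma~\ref{lem:any} for each $\mathsf h$ and average. By Jensen's inequality, $N\,\E\delta_{\mathsf h}^{1/8}=O(d/b^4)$. So for each fixed $\epsilon$ and all large $b$,
\[
\E\Delta_{\mathsf h}\ge(1-C\epsilon)\frac d{12b^3}-O(d/b^4).
\]
With~\eqref{eq:shannon}, this gives $\ln(4^bD)\ge(1-o(1))/(6b^3)$. In particular $D>4^{-b}$, so $D=D_{\tt mse}$.
\end{proof}

\begin{corollary}[a gap at every bit-width]\label{cor:all}
For every fixed $b>0$ there is $c_b>0$ such that, in all sufficiently large dimensions, every bit-linear quantizer of bit-width $b$ has $D_{\tt mse}\ge(1+c_b)4^{-b}$.
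\end{corollary}
\begin{proof}
We may assume $D_{\tt mse}\le1$. Apply $k$ independent copies of the quantizer in succession, each to the normalized residual of the previous stage. Store each residual norm in the header, rounded to a multiple of $1/d$. Store zero instead whenever that gives a smaller error, so that all residual norms are at most $1$.

The result is bit-linear, with bit-width $kb$ and a header of $O(k\log d)$ bits. Its distortion is at most $D_{\tt mse}^k+O(k^2/d)$. Fix $k$ so large that Theorem~\ref{thm:lower} bounds this distortion below by $\big(1+\frac1{7(kb)^3}\big)4^{-kb}$. Let $d\to\infty$ and take $k$-th roots.
\end{proof}

\end{document}
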